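# A Short Proof of the Competitive Bounds for β-Accountable Incremental Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental maximization asks for an ordering of a ground set in which every prefix is nearly as valuable as the best set of the same size. Disser and Weckbecker (ESA 2025) bounded the competitive ratio of this problem from above and below for monotone, $\beta$-accountable objectives. We give a shorter proof of their theorem, with the same constants, for all $\beta\in(0,1]$ and all countable ground sets. Our algorithm repeatedly adds a (nearly) densest set among those whose value exceeds that of the current solution by more than the target ratio. Its analysis consists of one inequality, applied twice, and needs no case distinction, rounding, or summation over phases.

**2012 ACM Subject Classification** Theory of computation → Online algorithms; Mathematics of computing → Combinatorial optimization

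**Keywords and phrases** incremental maximization, competitive analysis, accountability, simple proofs

## 1 Introduction

A network that takes years to build is usually put into service long before it is finished. Its planner therefore needs a construction order that is good wherever it is interrupted. The *incremental maximization* (IncMax) problem of Bernstein et al. [1] measures how much value this requirement costs.

An instance consists of a countable set $U$ and an objective $f\colon 2^U\to\mathbb{R}_{\ge0}$ that is *monotone*, meaning that $A\subseteq B$ implies $f(A)\le f(B)$. An *incremental solution* is an ordering $\pi=(e_1,e_2,\dots)$ of $U$. For every positive integer $C\le|U|$, we compare the prefix $\pi(C):=\{e_1,\dots,e_C\}$ with

$$\mathrm{Opt}(C):=\sup\{f(A)\mid A\subseteq U,\ |A|=C\}.$$

If $\mathrm{Opt}(C)\le\rho f(\pi(C))$ for all such $C$, then $\pi$ is *$\rho$-competitive*. The *competitive ratio* of an instance is the infimum of all $\rho\ge1$ for which it has a $\rho$-competitive solution. For a class of instances, we take the supremum over its members.

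Monotonicity alone does not bound this ratio, since a valuable set may be worthless until its last element arrives. Disser and Weckbecker [8] showed that it suffices if each set can be assembled so that its value accrues at least at a fixed fraction of the proportional rate. This condition covers all monotone subadditive objectives. The purpose of this paper is to give a simpler proof of their theorem.

### Our results

The condition in question is the following.

▶ **Definition 1** ([8])**.** *Let $\beta\in(0,1]$. The objective $f$ is* $\beta$-accountable *if each finite, non-empty $S\subseteq U$ has an ordering $(s_1,\dots,s_{|S|})$ with*

$$f(\{s_1,\dots,s_j\})\ge\beta\frac{j}{|S|}f(S)\qquad\text{for } j=1,\dots,|S|.$$

We prove both bounds of the main theorem of [8] directly from this definition. As in [8], the theorem concerns the existence of good orderings and makes no claim about running time.

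▶ **Theorem 2** ([8])**.** *For every $\beta\in(0,1]$, the competitive ratio $\rho_\beta$ of the class of IncMax instances with monotone, $\beta$-accountable objectives satisfies*

$$\frac1\beta\left(1+\frac1{\lceil1/\beta\rceil+1}\right)\ \le\ \rho_\beta\ \le\ \delta:=\frac1{2\beta}+1+\sqrt{\frac1{4\beta^2}+1}.$$

Our main contribution is the proof of the upper bound. The number $\delta>2$ is the larger root of $\delta^2-(2+\frac1\beta)\delta+\frac1\beta=0$, an equation that can be rewritten as

$$\frac1{\delta-1}+\frac1{\beta\delta}=1.\tag{1}$$

Each summand has a meaning in our proof. Suppose that a set $A$ still beats the current solution by more than the target ratio. We show that the completed phases of our algorithm have then taken at most $|A|/(\delta-1)$ steps, and the running phase fewer than $|A|/(\beta\delta)$ steps. By (1), step $|A|$ has not yet been reached, so $A$ does not violate competitiveness.

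For the lower bound, we use the instance of [8], with one value changed to shorten the verification. For completeness, we also derive the two applications given in [8].

▶ **Theorem 3** ([8])**.** *Every instance with a monotone, subadditive objective has competitive ratio at most $2+\sqrt2$.*

▶ **Theorem 4** ([8])**.** *Let $\gamma\in(0,1]$ and $\alpha\ge1$. Every instance with a monotone, $\gamma$-$\alpha$-augmentable objective has competitive ratio at most $\frac{\alpha}{2\gamma}+1+\sqrt{\frac{\alpha^2}{4\gamma^2}+1}$.*

### Related work

Bernstein et al. [1] obtained the upper bound for $\beta=1$, where $\delta\approx2.618$, by concatenating optimum solutions of geometrically growing cardinalities. Their analysis has two cases and a rounding argument. It also uses that $\mathrm{Opt}(C)/C$ is non-increasing, which can fail for $\beta<1$. Disser and Weckbecker [8] overcame this by maximizing $\mathrm{Opt}(C)/C$ over all cardinalities that are at least $\delta$ times the previous one. They sum the phase lengths, compute the step at which the guarantee for the current set overtakes the value of the previous set, and distinguish three cases, with a separate estimate for the first phase.

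We take from these two papers the idea of adding whole sets in accountable order, and from [8] the preference for dense sets. Our invariant (3) plays the role of their bounds on the total length of the phases. The difference is that we admit a set according to its *value*, and impose no condition on its cardinality. Any set that could witness a violation of the ratio is then itself a candidate in the running phase. It can be compared directly with the chosen set, and this is what removes the cases.

Thresholds on the value have been used before. For fractionally subadditive objectives under a knapsack constraint, Disser, Klimm, Lutz, and Weckbecker [5] choose the smallest capacity that passes both a capacity threshold and a value threshold. For a continuous version of the case $\beta=1$, Disser, Klimm, Schewior, and Weckbecker [6] work with the largest size up to which the current value stays competitive. They also prove a lower bound of $2.246$ for $\beta=1$, which is stronger there than the one in Theorem 2.

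For monotone submodular objectives, Bienkowski et al. [2] recently improved the greedy ratio $\mathrm{e}/(\mathrm{e}-1)$ of Nemhauser et al. [9] to $1.373$, using phases that maximize a marginal density. Density also guides an algorithm of Disser et al. [4] for incremental prize-collecting Steiner trees. The greedy algorithm for $\gamma$-$\alpha$-augmentable objectives is analyzed in [7], and Born et al. [3] apply scaling to cumulative rewards that decrease over time.

## 2 Competitive Bounds

Let $f$ be monotone and $\beta$-accountable, and fix a target ratio $\rho>\delta$. The *density* of a finite, non-empty set $A$ is $d(A):=f(A)/|A|$. We call a finite set $A\subseteq U$ a *rival* of $P\subseteq U$ if

$$f(A)>\rho f(P).$$

By monotonicity, rivals are non-empty and have positive density, and a rival of $P$ is also a rival of every subset of $P$.

The algorithm DensestRival starts with $P=\emptyset$. While its current solution $P$ has a rival, it runs a *phase*. It picks a rival $S$ of $P$ such that

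$$d(S)\ge\frac\delta\rho\,d(A)\qquad\text{for all rivals $A$ of $P$,}\tag{2}$$

and adds the elements $s_1,\dots,s_{|S|}$ of $S$ in the order of Definition 1, skipping those already present. Once no rival is left, it appends the rest of $U$ in any order.

A set $S$ with (2) exists because $\delta/\rho<1$ and all densities are at most $f(U)$. There are only finitely many phases, because $f(P)$ is positive after the first phase, grows by a factor of more than $\rho$ in each further phase, and never exceeds $f(U)$. The output is therefore an ordering of $U$.

The analysis rests on the following inequality.

▶ **Observation 5.** *Consider a phase that starts with $P$ and picks $S$. If $Q\supseteq P$ and $f(Q)\ge x\,d(S)$ for some $x\ge0$, then every rival $A$ of $Q$ has $|A|>\delta x$.*

**Proof.** The set $A$ is also a rival of $P$, so $|A|\,d(A)=f(A)>\rho x\,d(S)\ge\delta x\,d(A)$ by (2). ◀

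We apply it once at the end of a phase and once during a phase.

▶ **Theorem 6.** *For every monotone, $\beta$-accountable objective and every $\rho>\delta$, DensestRival returns a $\rho$-competitive solution $\pi$.*

**Proof.** We first show that, at the start of each phase,

$$|A|\ge(\delta-1)|P|\qquad\text{for all rivals $A$ of $P$.}\tag{3}$$

This is trivial for $P=\emptyset$. If it holds for $P$, then it holds in particular for the chosen rival $S$. Observation 5 with $x=|S|$ now shows that every rival $A$ of $P\cup S$ satisfies

$$|A|>\delta|S|=|S|+(\delta-1)|S|\ge(\delta-1)\bigl(|P|+|S|\bigr).$$

Hence (3) holds for $P\cup S$.

Now let $A$ be a rival of a prefix $\pi(C)$. Since no rival survives the last phase, we have $\pi(C)=P\cup\{s_1,\dots,s_j\}$ for some phase that starts with $P$ and picks $S$, and some $1\le j\le|S|$. Monotonicity and Definition 1 give $f(\pi(C))\ge\beta j\,d(S)$, so Observation 5 with $x=\beta j$ yields $|A|>\beta\delta j$. As $A$ is also a rival of $P$, we obtain from (3) and (1) that

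$$C\le|P|+j<\frac{|A|}{\delta-1}+\frac{|A|}{\beta\delta}=|A|.$$

Thus no set of cardinality $C$ is a rival of $\pi(C)$, that is, $\mathrm{Opt}(C)\le\rho f(\pi(C))$. ◀

Since $\rho>\delta$ was arbitrary, this proves the upper bound of Theorem 2.

The slack between $\rho$ and $\delta$ served only to ensure that a set with (2) exists. Suppose that the suprema $\mathrm{Opt}(C)$ are attained, as they are for finite $U$ and as the algorithm of [8] requires. Then each phase has a densest rival to pick, because $\mathrm{Opt}(C)/C\le f(U)/C$ leaves only finitely many cardinalities to consider. The same proof with $\rho=\delta$ then gives a $\delta$-competitive solution.

For the lower bound we follow [8], where one valuable element competes with a set whose value jumps on completion. We rescale that instance and raise the value of the single element, so that the objective no longer involves a maximum.

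▶ **Theorem 7.** *Let $\beta\in(0,1]$ and $m:=\lceil1/\beta\rceil+1$. There is a finite instance with a monotone, $\beta$-accountable objective and competitive ratio at least $\frac1\beta\bigl(1+\frac1m\bigr)$.*

**Proof.** Let $U=B\cup\{a\}$, where $|B|=m+1$ and $a\notin B$, and set

$$f(S):=\begin{cases}|S|&\text{if } S\subsetneq B,\\ m&\text{if } a\in S\text{ and }B\not\subseteq S,\\ (m+1)/\beta&\text{if } B\subseteq S.\end{cases}$$

Enlarging a set never moves it to an earlier line, and the values in the first line are at most $m<(m+1)/\beta$. Hence $f$ is monotone.

To verify Definition 1, order a set $S$ from the first line arbitrarily, and start a set from the second line with $a$. For a set from the third line, list $B$ first. A prefix of length $j\le m$ then has value $j=\beta\frac{j}{m+1}f(S)\ge\beta\frac j{|S|}f(S)$, and longer prefixes have value $f(S)$.

A solution that starts with $a$ has value $m$ at step $m+1$, whereas $\mathrm{Opt}(m+1)=(m+1)/\beta$. Its ratio is thus at least $\frac1\beta(1+\frac1m)$. Any other solution has value $1$ at step $1$, whereas $\mathrm{Opt}(1)=m\ge\frac1\beta+1\ge\frac1\beta(1+\frac1m)$. ◀

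This completes the proof of Theorem 2.

▶ **Remark 8.** In the model of [8], used above, $f(U)$ is finite. The upper bound also holds if $f$ is defined only on finite sets and is unbounded, provided that $\mathrm{Opt}(1)<\infty$. Densities are then at most $\mathrm{Opt}(1)/\beta$ by Definition 1, so the only new issue is that infinitely many phases might omit an element. To prevent this, use some $\delta'\in(\delta,\rho)$ in place of $\delta$ in (2). After each phase with $(\delta'-\delta)|S|\ge\delta-1$, add the first missing element in a fixed enumeration of $U$. Every rival $A$ of the resulting set has $|A|>\delta'|S|\ge(\delta-1)(|P|+|S|+1)$. This preserves (3) and, as $\delta>2$, makes the extra step competitive. By (3), all but finitely many phases qualify, so every element is eventually added.

## 3 Consequences for Subclasses

Theorems 3 and 4 follow from Theorem 2 once the respective objectives are known to be $\beta$-accountable. The two arguments below are those of [8] in condensed form, and we claim no novelty for them.

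### 3.1 Subadditivity

An objective is *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all $A,B\subseteq U$.

▶ **Proposition 9** ([8])**.** *If $f$ is monotone and subadditive, then it satisfies Definition 1 with $\beta=\frac12$.*

**Proof.** Let $S_0:=S$ have $k\ge1$ elements. Obtain $S_{t+1}$ by splitting $S_t$ into two parts as evenly as possible and keeping the more valuable one; a singleton is kept whole. By induction, $|S_t|\le\lceil k/2^t\rceil$ and $f(S_t)\ge2^{-t}f(S)$. Order $S$ so that every $S_t$ is a prefix. Given $j\in\{1,\dots,k\}$, choose the integer $t\ge0$ with $j/2<k/2^t\le j$. The prefix of length $j$ contains $S_t$, so its value is at least $2^{-t}f(S)\ge\frac j{2k}f(S)$. ◀

For $\beta=\frac12$ we have $\delta=2+\sqrt2$, which gives Theorem 3.

### 3.2 $\gamma$-$\alpha$-Augmentability

An objective is *$\gamma$-$\alpha$-augmentable* [7] if, whenever $A,B\subseteq U$ are finite and $B\ne\emptyset$, some $b\in B$ satisfies

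$$f(A\cup\{b\})-f(A)\ge\frac{\gamma f(A\cup B)-\alpha f(A)}{|B|}.$$

▶ **Proposition 10** ([8])**.** *Let $\gamma\in(0,1]$ and $\alpha\ge1$. If $f$ is monotone and $\gamma$-$\alpha$-augmentable, then it satisfies Definition 1 with $\beta=\gamma/\alpha$.*

**Proof.** Let $S$ have $k\ge1$ elements and put $T:=\frac\gamma\alpha f(S)$. Starting from $S_0:=\emptyset$, obtain $S_{j+1}$ by adding to $S_j$ the element $b$ provided for $A=S_j$ and $B=S\setminus S_j$. Let $g_j:=\max\{0,T-f(S_j)\}$. Augmentability, monotonicity and $\alpha\ge1$ give $f(S_{j+1})-f(S_j)\ge g_j/(k-j)$, and hence $g_{j+1}\le\frac{k-j-1}{k-j}g_j$. Since $g_0\le T$, this telescopes to $g_j\le(1-\frac jk)T$. Therefore $f(S_j)\ge T-g_j\ge\frac jkT$. ◀

Substituting $\beta=\gamma/\alpha$ in Theorem 2 gives Theorem 4.
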